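# HOW MANY TEAMS SHOULD ATTEMPT THE SAME TASK? NEAR-OPTIMAL COMPOSITIONAL AGENT EVALUATION BY REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system with $h$ binary roles has $2^h$ teams. Suppose their values follow a $d$-dimensional interaction model of fixed order in which every role takes part in $\Omega(d/h)$ terms. Estimating all values to a small precision $\epsilon$ then takes about $dh/\epsilon^2$ runs if each run uses a new task. We determine the cost when a task can be replayed exactly on other teams, up to logarithmic factors and over all adaptive procedures. It is $d\min\{h,s^2\}/\epsilon^2$, where $s\ge1$ bounds the root-mean-square sensitivity of a task's score to single-role changes. A bisection procedure attains this rate without knowing $s$, using at most $\lceil\log_2h\rceil+2$ runs per task. When individual task scores also have bounded degree, the factor $h$ disappears. In that case a limit of $b$ runs per task gives cost $d(1+h/2^b)/\epsilon^2$ for small $\epsilon$. For hierarchical models, the cost without such a limit is attained while preparing only $d+\widetilde O(h)$ teams. An explicit combinatorial formula extends these laws to every interaction structure of fixed order.

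## 1 INTRODUCTION

An interaction model lets an evaluator learn exponentially many team values from few teams. Anonymous (2027) studies the cost of doing so with independent observations, fixed linear weights, and a Hoeffding certificate. For an exact model, the best count in that framework is of order $d\log(M/\delta)/\epsilon^2$, where $M=2^h$ is the number of teams. Simultaneous coverage thus multiplies the cost by the number of roles. For the full low-degree model under independent noise, no procedure avoids this factor (van Doornmalen et al., 2026).

Agent evaluation offers more than independent noise, because a task can be saved and given to another team. Anonymous (2027) tests this twice, with different outcomes. Replay with access to component scores saves observations in a dispatch study. A paired correction on shared questions misses its precision target. Neither experiment is covered by that paper's cost theory. We ask what replay can save when only the final scalar score is visible.

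First, we determine the minimax number of runs for every interaction structure of fixed order, up to logarithmic factors. It depends on the task law through the *sensitivity* of the score to changing one role. The procedure attaining it requires no bound on that sensitivity.

Second, for task scores of bounded degree and small $\epsilon$, we determine the cost under any limit on runs per task. Paired comparisons leave the factor $h$ in place. About $\log_2h$ runs per task are necessary and sufficient to remove it.

Third, for such scores and hierarchical models, we obtain the saving from a saturated design and $\widetilde O(h)$ additional teams.

## 2 EVALUATION TARGET AND REPLAY

A team is $z\in\{-1,+1\}^h$, and $z^i$ is the same team with role $i$ switched. A task $\xi$ includes all random seeds and determines a score $Y(z,\xi)\in[0,1]$ for every team. Team values are $V(z)=\mathbb E\,Y(z,\xi)$.

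An interaction structure $H$ is a family of nonempty subsets of $[h]$, called *terms*. Each has size at most $r$, and every role lies in some term. Put

$$\chi_A(z)=\prod_{i\in A}z_i,\qquad \mathcal Q_H=\operatorname{span}\{1,\chi_A:A\in H\},\qquad d=|H|+1 .$$

The pairwise graph models of Anonymous (2027) have $r=2$. Let $\Pi$ be orthogonal projection onto $\mathcal Q_H$ under the uniform law on teams.

An *evaluator* repeatedly chooses a team and either a new independent task or an earlier one. Each choice is one *run* and reveals only $Y(z,\xi)$. A team is *opened* if it is ever run. Choices, stopping, and the output $\widehat V$ may be randomized, adaptive, and nonlinear. For $0<\epsilon,\delta<1/2$, the evaluator is *valid* for a task law if

$$\mathbb P\{\|\widehat V-\Pi V\|_\infty\le\epsilon\}\ge1-\delta. \tag{1}$$

If $V\in\mathcal Q_H$, this gives simultaneous intervals of half-width $\epsilon$ for all teams. If $V$ is only within $\eta$ of $\mathcal Q_H$ in sup norm, the half-width grows by at most $\eta(1+\sqrt d)$, as it does for ordinary projection weights.

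The sensitivity of a task law is

$$\operatorname{sens}(Y)=\Big[\mathbb E_{\xi,z}\Big(\sum_{i=1}^h|Y(z,\xi)-Y(z^i,\xi)|\Big)^2\Big]^{1/2},\qquad z\text{ uniform}. \tag{2}$$

For pass/fail scores, the inner sum counts the roles whose change reverses the outcome. A task that passes exactly when $k$ specified roles have specified policies contributes $(k^2+k)2^{-k}\le3/2$ to the mean square. Scores of degree at most $r$ have sensitivity at most $2r^2$ (Appendix B.1).

Throughout, $\lambda=\log(d/(\epsilon\delta))$. Positive constants $C,c$ depend only on $r$ and may change between uses. The symbols $\widetilde O$ and $\widetilde\Theta$ hide such constants and powers of $\lambda$.

## 3 WHEN DOES REPLAY HELP?

For a nonempty set $U$ of roles, let $H[U]$ be the terms contained in $U$. Define

$$\deg(U)=\min_{i\in U}|\{A\in H[U]:i\in A\}|,\qquad \Psi_H(s)=\max_{U\ne\varnothing}\ |U|\deg(U)\min\{|U|,s^2\}. \tag{3}$$

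**Theorem 1 (Sensitivity law).** *Let $H$ have order at most $r$.*

*(a) There is an evaluator, given only $H,\epsilon,\delta$, that is valid for every task law. It runs each task at most $\lceil\log_2h\rceil+2$ times. With $s=\max\{1,\operatorname{sens}(Y)\}$, its expected number of runs is at most*

$$C\lambda^{r+7}\,\Psi_H(s)/\epsilon^2 .$$

*(b) Let $s\ge1$, $\epsilon\le c$, and $\delta\le1/10$. Suppose an evaluator is valid for all laws with $V\in\mathcal Q_H$ and $\operatorname{sens}(Y)\le s$. On one of these laws its expected number of runs is at least*

$$c\,\Psi_H(s)\big/\big(\epsilon^2\log(d/\epsilon)\big).$$

The upper bound uses bisection to find a role that matters on the current task, then corrects exactly for that selection (Section 5 and Appendix B). The lower bound spreads each task's variation evenly over the terms in $U$, leaving nothing for a search to locate (Appendix C).

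Always $\Psi_H(s)\le rd\min\{h,s^2\}$. Call a family of models *balanced* if every role lies in $\Omega(d/h)$ terms. Taking $U=[h]$ then gives a matching bound, so the minimax number of runs is

$$\widetilde\Theta\big(d\min\{h,s^2\}/\epsilon^2\big). \tag{4}$$

Paths, stars, complete bipartite graphs, regular graphs, and the full order-$r$ model are balanced. For these models the worst-case benefit of replay ends at sensitivity about $\sqrt h$.

## 4 BELOW THE BOUNDARY: HOW MANY RUNS AND WHICH TEAMS?

Let $\mathcal D_r(H)$ contain the laws with $V\in\mathcal Q_H$ for which every $Y(\cdot,\xi)$ has degree at most $r$. Individual tasks may have interactions outside $H$. The controlled node-and-pair scores of Anonymous (2027, Appendix D.1) belong to this class with $r=2$.

**Theorem 2 (Runs-per-task frontier).** *Let $b\ge1$ be an integer, $\delta\le1/10$, and $\epsilon\le c/\sqrt d$. Among evaluators valid on $\mathcal D_r(H)$ that run each task at most $b$ times, the minimax expected number of runs is*

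$$\widetilde\Theta\Big(\frac{d+2^{-b}\Psi_H(\infty)}{\epsilon^2}\Big). \tag{5}$$

*The upper bound holds for all $\epsilon$. The lower bound $cd/(\epsilon^2\log^2(d/\epsilon))$ holds for all $\epsilon\le c$, with no limit on $b$. The lower bounds use only tasks whose scores lie in $\mathcal Q_H$.*

For balanced models, (5) is $\widetilde\Theta(d(1+h/2^b)/\epsilon^2)$. The table lists three cases, up to logarithmic factors.

| Model | New task per run | Two runs per task | $\lceil\log_2h\rceil+2$ runs per task |
|---|---|---|---|
| Path or star | $h^2/\epsilon^2$ | $h^2/\epsilon^2$ | $h/\epsilon^2$ |
| All pairs | $h^3/\epsilon^2$ | $h^3/\epsilon^2$ | $h^2/\epsilon^2$ |
| Full order $r$ | $h^{r+1}/\epsilon^2$ | $h^{r+1}/\epsilon^2$ | $h^r/\epsilon^2$ |

Reaching the last column requires $b\ge\log_2h-O(\log\lambda)$.

The evaluator of Theorem 1 may open a new team on almost every run. That is expensive when preparation is charged. On $\mathcal D_r(H)$ it can be avoided. Call $H$ *hierarchical* if it contains all nonempty subsets of its terms, as every graph model does.

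**Theorem 3 (Nearly saturated support).** *For hierarchical $H$, some evaluator is valid on $\mathcal D_r(H)$, opens at most $d+C\lambda h$ teams, and uses at most $C\lambda^{r+8}d/\epsilon^2$ runs. The teams it may open are drawn at random before any score is observed.*

No set of fewer than $d$ teams identifies $\mathcal Q_H$. When $d\gg\lambda h$, Theorem 3 therefore combines $(1+o(1))d$ openings with a nearly optimal number of runs. Other structures can be made hierarchical at the cost of a factor $2^r$ in $d$. Appendix B.5 gives the construction.

## 5 BISECTION-BASED CATALOGUE EVALUATION

Fix a task and a sequence of teams $x_0,\ldots,x_n$, with $n=2^L$. Let $D_t=Y(x_t,\xi)-Y(x_{t-1},\xi)$. The sum of $D_t$ over an interval telescopes, so two runs reveal it.

The routine **Bisect** chooses a length uniformly from $1,2,4,\ldots,n$, and then a uniform dyadic interval of that length. It repeatedly keeps the half whose sum is larger in absolute value, breaking ties to the left. It returns the remaining position $T$.

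Let $w_t$ be the length of the largest dyadic interval from which this descent ends at $t$. The descent also ends at $t$ from every smaller dyadic interval containing $t$. Hence

$$p_t:=\mathbb P(T=t)=\frac{2w_t-1}{n(L+1)}\ \ge\ \frac{w_t}{n(L+1)} . \tag{6}$$

**Lemma 4 (Bisection).** *Finding $T,D_T,p_T$ takes at most $L+2$ runs, as does computing $p_t$ for a given $t$. If $|D_t|$ exceeds the sum of the other absolute increments in a dyadic interval of length $w$ containing $t$, then $w_t\ge w$. Moreover,*

$$\sum_t\frac{D_t^2}{p_t}\le(L+1)\Big(\sum_t|D_t|+2n\sum_{t\ne u}\frac{|D_t||D_u|}{|t-u|}\Big). \tag{7}$$

A large increment is therefore hard to find only when other increments nearby can mask it. Along a random walk, sensitivity controls how often this happens.

Fix a set $U$ of $m$ roles. Draw a new task and a uniform team $x_0$. Put $x_t=x_{t-1}^{i_t}$, where the $i_t$ are independent and uniform in $U$. Run Bisect and set

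$$W=\frac m{2n}\cdot\frac{D_T}{p_T}.$$

**Lemma 5 (One replayed task).** *For every function $K$, with $x$ and $i\in U$ independent and uniform,*

$$\mathbb E\big[W K(x_T,i_T)\big]=\frac m2\,\mathbb E\big[(V(x)-V(x^i))K(x,i)\big]. \tag{8}$$

*Also $|W|\le m(L+1)$. If $\operatorname{sens}(Y)\le s$, then*

$$\mathbb EW^2\le(L+1)\Big(\frac{ms}{4n}+Ls^2\Big). \tag{9}$$

A single random ablation is the case $n=1$, with second moment as large as order $m$ even at bounded sensitivity. Each additional run doubles $n$. Once $n\ge m$, the second moment depends on $m$ only through logarithms. This gain offsets the union bound over the $2^m$ settings of $U$. Appendix B.2 proves both lemmas.

## 6 RELATED WORK

Anonymous (2027) poses simultaneous team evaluation with preparation charges and derives certificate-specific optima for independent observations. Van Doornmalen et al. (2026) determine the sup-norm sample complexity of low-degree polynomials under independent noise. Our case $b=1$ is the corresponding access model, and our smaller rates come from reusing tasks. Lattimore et al. (2020) study the amplification of model error, which we do not improve.

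Multilevel linear estimators and multiple-prediction-powered inference allocate samples among groups of models using their covariance (Croci et al., 2023; Cowen-Breen et al., 2026). Fisch et al. (2026) share item-level information through matrix completion. Our evaluator chooses each team from scores already seen on the same task, and it never enumerates the catalogue.

Random one-factor paths and sequential bifurcation are established screening methods (Morris, 1991; Bettonvil & Kleijnen, 1997). The closest algorithmic precedent is binary search along a random walk to find an influential edge of a Boolean function (Chakrabarty & Seshadhri, 2019). Subsampling at all scales follows Indyk & Woodruff (2005), and inverse-probability weighting follows Horvitz & Thompson (1952). Our contribution is the exactly weighted search for real-valued scores, its variance bound (9), and the resulting minimax laws.

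The factor $2^{-b}$ in the lower bound adapts arguments from communication-constrained distribution estimation (Acharya et al., 2020; Barnes et al., 2020). The comparison of coefficient and sup norms in Appendix C.1 is a form of Littlewood's mixed-norm inequality (Blei, 2001). The sensitivity bound for bounded polynomials is known (Nisan & Szegedy, 1994; Filmus et al., 2016).

## 7 DISCUSSION

The results concern binary roles, fixed interaction order, and exact replay. Randomness that cannot be shared between teams contributes to sensitivity and can erase the saving. It cannot invalidate the evaluator of Theorem 1, which then reverts to ordinary sampling.

Theorem 1(a) estimates $\Pi V$ without assumptions on the task law. Turning this into intervals for $V$ still requires a bound on model error. The logarithmic factors are not optimized, and we claim no saving for small catalogues. We do not know whether an analogue of the $\widetilde O(d/\epsilon^2)$ bound holds for arbitrary linear feature spaces.

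## 8 CONCLUSION

With exact replay, the minimax cost of evaluating a fixed-order catalogue is determined, up to logarithms, by its interaction structure and task sensitivity. For bounded-degree task scores, logarithmically many adaptively chosen teams per task reduce the cost of simultaneous coverage to about $1/\epsilon^2$ runs per model parameter.

## A ACQUISITION ALGORITHM

### A.1 Layers of the interaction structure

Let $J=1+\lfloor\log_2|H|\rfloor$. For $0\le\ell\le J$, let $U_\ell$ be the union of all sets $U$ with $\deg(U)\ge2^\ell$. If nonempty, $U_\ell$ has this property itself. We have $U_0=[h]$ and $U_J=\varnothing$. The layers

$$H_\ell=H[U_\ell]\setminus H[U_{\ell+1}],\qquad 0\le\ell<J,$$

partition $H$. Empty layers are ignored.

Starting from $U_\ell$, repeatedly delete a role that lies in fewer than $2^{\ell+1}$ of the terms contained in the current set. The process ends at $U_{\ell+1}$. Assign each term of $H_\ell$ to its first deleted role, and write $H_\ell(i)$ for the terms assigned to $i$.

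Within a layer, write $U=U_\ell$, $m=|U|$, and $\Delta=2^{\ell+1}$. Then

$$|H_\ell(i)|\le\Delta\le2\deg(U),\qquad |H_\ell|\le m\Delta\le2rd. \tag{10}$$

Summing over layers gives

$$\Psi_H(1)\ge|H|/(2J). \tag{11}$$

Let $\beta_A$ be the Walsh coefficients of $V$, and define

$$f_\ell(z)=\sum_{A\in H_\ell}\beta_A\chi_A(z),\qquad K_z(x,i)=\sum_{A\in H_\ell(i)}\chi_A(x)\chi_A(z).$$

Then $\Pi V=\beta_\varnothing+\sum_\ell f_\ell$. Both $f_\ell(z)$ and $K_z$ depend on $z$ only through $z_U$.

### A.2 The evaluator

Put $\epsilon'=\epsilon/(8J)$ and $\delta'=\delta/(4Jh)$. Since $h\le rd$, the quantities $J$, $\log h$, $\log(1/\epsilon')$, and $\log(1/\delta')$ are all $O(\lambda)$. Write $[y]_B$ for $y$ clipped to $[-B,B]$. Sample sizes are rounded up, and every sample uses a new task.

**Algorithm 1: Bisection-based catalogue evaluation.** Estimate $\beta_\varnothing$ by averaging $C\lambda/\epsilon'^2$ runs at uniform teams. For each layer, set $L=\lceil\log_2m\rceil$ and $R=C\lambda^{r/2}\sqrt\Delta$, and proceed as follows.

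1. **Pilot.** Draw $C\lambda Rm(L+1)/\epsilon'$ copies of $W$. Let $v$ be the smallest element of $\{1,2,4,\ldots\}$ for which the sample mean of
$$F_v=\min\{W^2/v,\ R|W|/\epsilon'\}$$
is at most $2$.

2. **Replay, if $v\le m$.** Put $B=vR/\epsilon'$. Estimate $f_\ell(z)$ by averaging $CvR^2(m+\lambda)/\epsilon'^2$ new copies of
$$[W]_B\,[K_z(x_T,i_T)]_R .$$

3. **Plain sampling, if $v>m$.** With $x$ uniform, estimate $f_\ell(z)$ by averaging $Cm\Delta(m+\lambda)/\epsilon'^2$ copies of
$$\Big[Y(x,\xi)\sum_{A\in H_\ell}\chi_A(x)\chi_A(z)\Big]_{m\Delta/\epsilon'} .$$

Return the sum of these estimates. The same samples serve every $z$. Any requested $\widehat V(z)$ is computable in time polynomial in $d$ and the number of runs.

## B GUARANTEES

### B.1 Standard tools

For $f$ of degree at most $r$ on the uniform cube and $q\ge2$, Bonami's inequality states that $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ (O'Donnell, 2014, Chapter 9). Markov's, Hölder's, and the Paley–Zygmund inequalities give, respectively,

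$$\mathbb P\{|f|>eq^{r/2}\|f\|_2\}\le e^{-q},\qquad \|f\|_2\le3^r\|f\|_1,\qquad \mathbb P\{|f|\ge\tfrac12\|f\|_2\}\ge\tfrac12\,9^{-r}. \tag{12}$$

If $f$ also takes values in $[0,1]$, then

$$\sum_i|f(z)-f(z^i)|\le2r^2\quad\text{for every }z. \tag{13}$$

To see this, flip each role with $f(z^i)>f(z)$ independently with probability $t$. The expected score is a polynomial of degree at most $r$ mapping $[0,1]$ into itself. By Markov's polynomial inequality, its derivative at zero is at most $r^2$ in absolute value. That derivative is the sum of the positive differences. The negative differences are treated likewise.

Bernstein's inequality and a union bound over $2^m$ settings give the following two rules.

**(M1)** Let $X$ be a random function of $z_U$ with $\mathbb EX(z)^2\le4u$ and $|X(z)|\le u/\epsilon'$ for all $z$. With probability at least $1-\delta'$, the average of $Cu(m+\lambda)/\epsilon'^2$ independent copies is uniformly within $\epsilon'$ of $\mathbb EX$.

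**(M2)** If we know only that $\mathbb EX(z)^2\le u$, clipping at $u/\epsilon'$ changes the mean by at most $\epsilon'$. The same number of clipped copies therefore gives uniform error at most $2\epsilon'$.

### B.2 Proofs of Lemmas 4 and 5

**Lemma 4.** The dyadic intervals containing $t$ have $L+2$ endpoints in total: two for the whole sequence and one more for each halving. Scores at these endpoints determine the sums over those intervals and their siblings. They therefore determine $D_t$, $w_t$, and $p_t$. A descent ending at $T$ uses only endpoints of intervals containing $T$. This proves the run counts.

Suppose $w_t<n$. Let $I$ be the dyadic interval of length $w_t$ containing $t$, and let $I'$ be its sibling. The descent from $I\cup I'$ chooses $I'$, so $|\sum_I D_u|\le|\sum_{I'}D_u|$. By the triangle inequality,

$$|D_t|\le\sum_{u\in(I\cup I')\setminus\{t\}}|D_u|. \tag{14}$$

If $w_t<w$, then $I\cup I'$ lies in the length-$w$ interval containing $t$. Thus (14) proves the second assertion by contraposition.

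Every $u$ in (14) satisfies $|t-u|<2w_t$. Combining (6) and (14),

$$\frac{D_t^2}{p_t}\le\frac{n(L+1)}{w_t}|D_t|\sum_{u\in(I\cup I')\setminus\{t\}}|D_u|\le2n(L+1)\sum_{u\ne t}\frac{|D_t||D_u|}{|t-u|}.$$

If $w_t=n$, then $D_t^2/p_t\le(L+1)|D_t|$ because $|D_t|\le1$. Summing over $t$ gives (7). ∎

**Lemma 5.** Averaging over $T$, conditional on the task and the walk, gives

$$\mathbb E[WK(x_T,i_T)]=\frac m{2n}\sum_t\mathbb E[D_tK(x_t,i_t)]. \tag{15}$$

The same identity holds with $|W|$ and $|D_t|$. For each $t$, the team $x_t$ is uniform and independent of $(i_1,\ldots,i_n)$, and $x_{t-1}=x_t^{i_t}$. This proves (8). The bound on $|W|$ follows from (6).

Put $S(x,\xi)=\sum_{i\in U}|Y(x,\xi)-Y(x^i,\xi)|$. Then $\mathbb E|D_t|=\mathbb ES/m\le s/m$.

For $t<u$, the pair $(x_t,x_{u-1})$ is a function of $x_t$ and $i_{t+1},\ldots,i_{u-1}$. Given this pair and $\xi$, the indices $i_t,i_u$ are therefore independent and uniform. Now $|D_t|$ is the change from switching $i_t$ at $x_t$, and $|D_u|$ is the change from switching $i_u$ at $x_{u-1}$. By Cauchy–Schwarz,

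$$\mathbb E|D_t||D_u|=m^{-2}\,\mathbb E[S(x_t,\xi)S(x_{u-1},\xi)]\le s^2/m^2 .$$

Finally, $\sum_{t\ne u}|t-u|^{-1}\le2nL$. Taking expectations in (7),

$$\mathbb EW^2\le\frac{m^2}{4n^2}(L+1)\Big(\frac{ns}m+\frac{4n^2Ls^2}{m^2}\Big),$$

which is (9). ∎

### B.3 Proof of Theorem 1(a)

Fix a layer.

**Pilot.** The variable $F_v$ is nonincreasing in $v$ and lies in $[0,Rm(L+1)/\epsilon']$. Let $v_1$ be the largest element of $\{1,2,4,\ldots\}$ with $\mathbb EF_{v_1}>4$, if one exists. Let $v_2$ be the smallest element that is at least $\mathbb EW^2$, so that $\mathbb EF_{v_2}\le1$.

By multiplicative Chernoff bounds, the sample mean of $F_{v_1}$ exceeds $2$ and that of $F_{v_2}$ is at most $2$, except with probability $2\delta'$. On this event, monotonicity shows that the chosen $v$ satisfies

$$\mathbb E\min\{W^2,B|W|\}\le4v,\qquad v\le2\max\{1,\mathbb EW^2\}. \tag{16}$$

The expectations here are over a new copy of $W$. Condition on such a pilot.

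**Replay branch.** For $i\in A$ we have $\mathbb E[(V(x)-V(x^i))\chi_A(x)]=2\beta_A$. Hence (8) gives $\mathbb E[WK_z(x_T,i_T)]=f_\ell(z)$. Abbreviating $K=K_z(x_T,i_T)$,

$$\big|WK-[W]_B[K]_R\big|\le|W|\,\big|K-[K]_R\big|+R\,\big|W-[W]_B\big|.$$

For fixed $z$ and $i$, the polynomial $K_z(\cdot,i)$ has degree at most $r$, $L_2$ norm at most $\sqrt\Delta$, and sup norm at most $\Delta$. By (12), the constant in $R$ can be chosen so that $\mathbb P_x\{|K_z(x,i)|>R\}\le\epsilon'/(m\Delta)$. The absolute-value form of (15) then bounds the expectation of the first term by $\epsilon'$. By (16), the second has expectation at most $4vR/B=4\epsilon'$.

The clipped product has second moment at most $4vR^2$ and absolute value at most $BR=vR^2/\epsilon'$. Rule (M1) with $u=vR^2$ gives uniform layer error at most $6\epsilon'$, except with probability $\delta'$.

**Plain branch.** Before clipping, the sample has mean $f_\ell(z)$ and second moment at most $|H_\ell|\le m\Delta$. Rule (M2) gives uniform error at most $2\epsilon'$.

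**Coverage.** Hoeffding's inequality estimates $\beta_\varnothing$ within $\epsilon'$, except with probability $\delta'$. The total error is at most $(6J+1)\epsilon'\le\epsilon$. The total failure probability is at most $(3J+1)\delta'\le\delta$. No bound on sensitivity was used.

**Cost.** In either branch, including the pilot, the layer uses at most

$$C\lambda^{r+4}\,m\Delta\min\{v,m\}/\epsilon^2 \tag{17}$$

runs. The pilot fails with probability at most $2\delta'\le1/m$, so

$$\mathbb E\min\{v,m\}\le C\min\{m,\,1+\mathbb EW^2\}.$$

Since $n\ge m$, (9) gives $\mathbb EW^2\le C\lambda^2s^2$. By (10), $m\Delta\min\{m,s^2\}\le2\Psi_H(s)$. Summing over layers proves the bound. Each task is run at most $L+2\le\lceil\log_2h\rceil+2$ times. ∎

### B.4 Upper bound in Theorem 2

For $b=1$, skip the pilot and use plain sampling in every layer. A layer then costs $\widetilde O(m^2\Delta/\epsilon^2)$, and $m^2\Delta\le2\Psi_H(\infty)$.

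For $b\ge2$, run Algorithm 1 with $L=\min\{b-2,\lceil\log_2m\rceil\}$. The coverage proof and (17) did not use $n\ge m$. By (13) the sensitivity is at most $2r^2$, so (9) gives $\mathbb EW^2\le C\lambda^2(1+2^{-b}m)$. The expected cost of a layer is therefore $\widetilde O((m\Delta+2^{-b}m^2\Delta)/\epsilon^2)$. Now apply (10). ∎

### B.5 Proof of Theorem 3

**Support.** Draw a uniform base team $x$, and let $x^A$ be $x$ with the roles in $A$ switched. Open the $d$ teams $x^A$ with $A\in H\cup\{\varnothing\}$.

Independently draw $q=\lceil C\lambda\rceil$ paths. Each starts at a uniform team and switches all $h$ roles once, in uniformly random order. Open their $q(h+1)$ teams. Pad each path with idle steps to length $n=2^L$, where $h\le n<2h$.

**Estimator.** For a function $f$, define

$$\partial_Af=\sum_{F\subseteq A}(-1)^{|A|-|F|}f(x^F).$$

Möbius inversion gives $f(x^Z)=\sum_{A\subseteq Z}\partial_Af$. Also

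$$\partial_A\chi_F=(-2)^{|A|}\chi_F(x)\,\mathbf 1\{A\subseteq F\}. \tag{18}$$

Since $H$ is hierarchical and $V\in\mathcal Q_H$,

$$V(x^Z)=V(x)+\sum_\ell g_\ell(Z),\qquad g_\ell(Z)=\sum_{A\in H_\ell}\partial_AV\cdot\mathbf 1\{A\subseteq Z\}.$$

To sample layer $\ell$, draw a task, choose one of the $q$ paths uniformly, and run Bisect. Let $P_i$ be the probability of obtaining role $i$, given the task and the paths. By Lemma 4 it can be computed with $q(L+2)$ runs, and $P_i\ge1/(n(L+1))$.

Return zero if the selected step is idle or if $H_\ell(i)$ is empty. Otherwise choose $A\in H_\ell(i)$ uniformly, measure $\partial_AY$ using at most $2^r$ opened teams, and return

$$X(Z)=|H_\ell(i)|\,\partial_AY\cdot\mathbf 1\{A\subseteq Z\}/P_i .$$

For every realized support, $\mathbb EX=g_\ell$. The function $X$ depends only on $Z\cap U$, and

$$\mathbb E[X(Z)^2\mid\xi]\le\Delta\sum_iP_i^{-1}\sum_{A\in H:\,i\in A}(\partial_AY)^2. \tag{19}$$

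This is always at most $C\Delta d^3$. We next show that it is much smaller for almost all tasks.

**A fixed task.** Fix $\xi$, and take probabilities over the support. Let $\sigma_i$ be the $L_2$ norm of $z\mapsto Y(z,\xi)-Y(z^i,\xi)$. By (12) and (13),

$$\sigma:=\sum_i\sigma_i\le2r^23^r.$$

View $\partial_AY$ as a polynomial in $x$. Parseval's identity and (18) give $\sum_{A\ni i}\|\partial_AY\|_2^2\le5^{r-1}\sigma_i^2$. Apply (12) to each $A\in H$. Except with probability $\delta'/(2d^3)$,

$$\sum_{A\in H:\,i\in A}(\partial_AY)^2\le C\lambda^r\sigma_i^2\quad\text{for all }i. \tag{20}$$

We claim that, except with the same probability,

$$P_i\ge c\,\sigma_i/\lambda^2\quad\text{for all }i. \tag{21}$$

We may assume $h\ge2$ and $\sigma_i>0$. Put $\gamma=9^{-r}/2$, and let $w$ be the largest power of two not exceeding $1+\gamma\sigma_i(h-1)/(4\sigma)$. Then $\gamma\sigma_ih/(8\sigma)\le w\le h$.

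Consider one path. Given its order, each team on it is uniform. By (12), the increment of role $i$ has absolute value at least $\sigma_i/2$ with probability at least $\gamma$.

Any other role shares the length-$w$ dyadic interval of $i$ with probability at most $(w-1)/(h-1)$. The other absolute increments in that interval therefore have expected sum at most $(w-1)\sigma/(h-1)\le\gamma\sigma_i/4$. Their sum reaches $\sigma_i/2$ with probability at most $\gamma/2$.

So with probability at least $\gamma/2$, Lemma 4 gives $w_t\ge w$ at the position $t$ of role $i$. In that case $p_t\ge c\sigma_i/\lambda$. One such path among the $q$ gives (21) for this role. A union bound over roles proves the claim.

**Conclusion.** Under (20) and (21), expression (19) is at most $C\lambda^{r+2}\Delta\sum_i\sigma_i\le C\lambda^{r+2}\Delta$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta'$ over the support, the tasks violating (20) or (21) have mass at most $d^{-3}$.

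For such a support, $\mathbb EX(Z)^2\le C\lambda^{r+2}\Delta$ in every layer. Apply (M2) to each layer and estimate $V(x)$ directly. The total error is at most $(2J+1)\epsilon'\le\epsilon$, with failure probability at most $(J+2)\delta'\le\delta$.

By (10), each layer needs at most $C\lambda^{r+5}d/\epsilon^2$ tasks. Each task takes $O(\lambda^2)$ runs, and there are $O(\lambda)$ layers. ∎

## C LOWER BOUNDS

### C.1 A hard family of means

Fix $U$ with $m=|U|$ and $\deg(U)\ge1$. Place each role of $U$ in a set $O$ independently with probability $1/2$.

For each $i\in U$, fix $\deg(U)$ terms of $H[U]$ containing $i$. Given $i\in O$, each of them meets $O$ only in $i$ with probability at least $2^{1-r}$. Hence, with conditional probability at least $2^{-r}$, a fraction at least $2^{-r}$ of them do so.

Some choice of $O$ therefore contains $m'\ge2^{-r-1}m$ roles, each having $k=\lceil2^{-r}\deg(U)\rceil$ terms that meet $O$ only in that role. Let $H'$ consist of these $d'=m'k$ terms. For $\theta\in\mathbb R^{H'}$, write $\theta\cdot\chi=\sum_A\theta_A\chi_A$.

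This polynomial has the form $\sum_iz_i\,u_i(y)$, where $y$ lists the coordinates outside $O$ and each $u_i$ has $k$ terms. Choosing the signs $z_i$ and using (12),

$$\|\theta\cdot\chi\|_\infty=\max_y\sum_i|u_i(y)|\ge3^{-r}\sum_i\|u_i\|_2\ge3^{-r}\|\theta\|_1/\sqrt k. \tag{22}$$

Set

$$a=8\cdot3^r\epsilon\sqrt k/d',\qquad V_\mu=\tfrac12+\mu\cdot\chi,\qquad \mu\in\{-a,a\}^{H'}.$$

Let $\mu^A$ be $\mu$ with coordinate $A$ negated. For a parameter $0<\tau\le1/2$, put

$$N_*=\frac{\tau^2}{1000a^2}\ \ge\ c\,\frac{\tau^2m^2\deg(U)}{\epsilon^2},\qquad N_0=\lfloor10N_*\rfloor\le\frac{d^2}{\epsilon^2}. \tag{23}$$

**Lemma 6 (Testing bound).** *Suppose the transcript laws $\mathbb P_\mu$ of a procedure satisfy*

$$\frac1{d'}\sum_{A\in H'}\operatorname{KL}(\mathbb P_\mu\,\|\,\mathbb P_{\mu^A})\le\frac{2a^2N_0}{\tau^2}\quad\text{for every }\mu. \tag{24}$$

*For uniform $\mu$, its output satisfies $\|\widehat V-V_\mu\|_\infty\le\epsilon$ with probability less than $2/3$.*

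*Proof.* This is Assouad's argument (Tsybakov, 2009). Choose $\widehat\mu\in\{-a,a\}^{H'}$ to minimize $\|\widehat V-V_{\widehat\mu}\|_\infty$. Coordinate $A$ is wrong with probability at least $\frac12(1-\mathbb E_\mu\operatorname{TV}(\mathbb P_\mu,\mathbb P_{\mu^A}))$. By Pinsker's and Jensen's inequalities, the average total variation is at most $\sqrt{a^2N_0/\tau^2}\le0.1$. The expected fraction of wrong coordinates is therefore at least $0.45$.

On success, $\|V_{\widehat\mu}-V_\mu\|_\infty\le2\epsilon$, so (22) allows at most $d'/8$ wrong coordinates. A success probability $p$ thus satisfies $1-7p/8\ge0.45$, which gives $p<2/3$. ∎

We apply the lemma after truncation. Suppose a valid evaluator with $\delta\le1/10$ uses at most $N_*$ runs in expectation. By Markov's inequality, stopping it after $N_0$ runs leaves success probability at least $0.8$. The stopped evaluator uses at most $N_0$ tasks.

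### C.2 An auxiliary Gaussian experiment

Let each task have the unbounded score $V_\mu+G$, where $G=g\cdot\chi$ and $g\sim N(0,\tau^2I/d')$. Then $G(z)\sim N(0,\tau^2)$ for every team.

Every evaluator limited to $N_0$ runs satisfies (24) in this experiment. To see this, orthogonalize the query vectors within each task. A run either reveals nothing new or reveals $\langle\mu+g,u\rangle$, where $u$ is a unit vector determined by the history and orthogonal to that task's earlier queries.

Conditionally, this observation is $N(\langle\mu,u\rangle,\tau^2/d')$. Its divergence from the corresponding law under $\mu^A$ is $2a^2u_A^2d'/\tau^2$. The average over $A$ is $2a^2/\tau^2$, and the chain rule gives (24).

It remains to pass to bounded scores. Call $\mu$ *regular* if $\|\mu\cdot\chi\|_\infty\le1/4$. By Hoeffding's inequality and a union bound over $2^m$ settings, a uniform $\mu$ satisfies

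$$\|\mu\cdot\chi\|_\infty\le3a\sqrt{d'm}\le C\epsilon$$

with probability at least $0.9$. For $\epsilon\le c$, at least this fraction of the $\mu$ are regular.

Suppose that, for each regular $\mu$, we construct an admissible task law with mean $V_\mu$. Suppose also that its score function can be coupled to equal $V_\mu+G$ clipped to $[0,1]$, except with probability $\epsilon^2/(20d^2)$ per task. Then every valid evaluator needs more than $N_*$ expected runs on one of these laws.

Otherwise, feed clipped Gaussian observations to the stopped evaluator. The coupling fails on the first $N_0$ tasks with probability at most $0.05$. The overall success probability is then at least $0.9(0.8-0.05)>2/3$, contradicting Lemma 6.

### C.3 Proof of Theorem 1(b)

Take

$$\tau^2=\frac{c\min\{1,s^2/m\}}{\log(d/\epsilon)},\qquad \alpha=e^{-1/(64\tau^2)}.$$

For a sufficiently small constant,

$$\alpha\le\min\Big\{\frac{\epsilon^2}{20d^2},\frac1{4m}\Big\},\qquad 2\tau\sqrt{rm}\le\frac s2 .$$

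For regular $\mu$, let $Y_0$ be $V_\mu+G$ clipped to $[0,1]$, and put $E(z)=V_\mu(z)-\mathbb EY_0(z)$. The Gaussian tail bound gives

$$|E(z)|\le\mathbb E\big(|G(z)|-\tfrac14\big)_+\le4\tau^2e^{-1/(32\tau^2)}\le\alpha^2 .$$

With probability $1-\alpha$, let the task have score $Y_0$. With probability $\alpha$, let it have the deterministic score

$$Y_1=V_\mu+(1-\alpha)E/\alpha .$$

Since $|Y_1-V_\mu|\le\alpha\le1/4$, this score lies in $[0,1]$. The mixture has mean exactly $V_\mu\in\mathcal Q_H$.

To bound its sensitivity, note that Cauchy–Schwarz and Parseval's identity give

$$\mathbb E_z\Big(\sum_i|\theta\cdot\chi(z)-\theta\cdot\chi(z^i)|\Big)^2\le4rm\|\theta\|_2^2 .$$

Thus $\operatorname{sens}(V_\mu)\le2a\sqrt{rmd'}\le C\epsilon\le1/2$ and $\operatorname{sens}(G)\le2\tau\sqrt{rm}\le s/2$. Clipping is 1-Lipschitz, so $\operatorname{sens}(Y_0)\le s$. The function $Y_1$ depends only on $z_U$, so $\operatorname{sens}(Y_1)\le1/2+2m\alpha\le1\le s$.

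The mixture is therefore admissible, and Appendix C.2 applies. By (23), the evaluator needs at least

$$c\,\frac{m\deg(U)\min\{m,s^2\}}{\epsilon^2\log(d/\epsilon)}$$

expected runs. Maximizing over $U$ completes the proof. ∎

### C.4 Lower bounds in Theorem 2

**Unlimited replay.** Take $\tau^2=c/(m\log(d/\epsilon))$. For a sufficiently small constant,

$$\mathbb P\{\|G\|_\infty>1/4\}\le2^me^{-1/(32\tau^2)}\le\epsilon^2/(20d^2).$$

For regular $\mu$, use the score $V_\mu+G\,\mathbf 1\{\|G\|_\infty\le1/4\}$. It lies in $\mathcal Q_H$, takes values in $[0,1]$, and has mean $V_\mu$ by symmetry. Appendix C.2 gives the lower bound $c\Psi_H(1)/(\epsilon^2\log(d/\epsilon))$. By (11), this is at least $cd/(\epsilon^2\log^2(d/\epsilon))$.

**At most $b$ runs per task.** For $\epsilon\le c/\sqrt d$ we have $2d'a\le1/2$. Let tasks have types $(A,\zeta)\in H'\times\{-1,1\}$, with probabilities and scores

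$$\pi_\mu(A,\zeta)=\frac{1+2d'\zeta\mu_A}{2d'}\ge\frac1{4d'},\qquad Y(z)=\frac{1+\zeta\chi_A(z)}2 .$$

These pass/fail scores lie in $\mathcal Q_H$, and their mean is $V_\mu$.

Consider an evaluator stopped after $N_0$ runs. For $j\le N_0$, let $\mathcal C_j$ be the set of types consistent with all scores observed on task $j$. The log-likelihood ratio of the transcript between $\mu$ and $\mu^A$ is

$$\sum_{j\le N_0}\log\frac{\pi_\mu(\mathcal C_j)}{\pi_{\mu^A}(\mathcal C_j)} .$$

Fix the evaluator's randomness and the types of all tasks other than $j$. The runs on task $j$ then form a binary decision tree of depth at most $b$, even if tasks are interleaved. The possible sets $\mathcal C_j$ therefore partition the types into at most $2^b$ cells.

Since $\operatorname{KL}\le\chi^2$, the conditional expectation of the $j$th summand is at most

$$\sum_{\mathcal C}\frac{\big(\pi_\mu(\mathcal C)-\pi_{\mu^A}(\mathcal C)\big)^2}{\pi_{\mu^A}(\mathcal C)} .$$

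For a given cell, the numerator is at most $4a^2$ and is nonzero for at most $|\mathcal C|$ terms $A$. The denominator is at least $|\mathcal C|/(4d')$. After averaging over $A$, each cell contributes at most $16a^2$.

Summing over cells and tasks proves (24) with $\tau^2=2^{-b-3}$. Lemma 6, truncation, and (23) give the lower bound $c\,2^{-b}m^2\deg(U)/\epsilon^2$. Maximizing over $U$ yields $c\,2^{-b}\Psi_H(\infty)/\epsilon^2$. The larger of the two lower bounds is at least half their sum, which proves (5). ∎
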